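# When Is One Comparison Enough? A Short Derivation of the Engage Threshold in Search with Unreliable Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the search model of Atkinson, Kress and Lange (2016), a searcher receives independent tips of known reliability about a hidden target and must decide when to act before an exponentially timed attack. We give a short, self-contained proof of their exact solution for two cells, assuming informative but imperfect tips and positive costs. One inequality, derived from concavity, shows that the searcher need only compare acting now with a single waiting policy. This yields their threshold, shows that it is the only solution of their equation whenever waiting is ever worthwhile, and gives a finite procedure for computing it. We also reprove their three-option rule for infinitely many equally likely cells and their cost bounds for finitely many cells.

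**Keywords:** whereabouts search, optimal stopping, sequential testing, ladder times

## 1 Introduction

Suppose the police know that a bomb is being assembled in one of two apartments. Informants call from time to time, and some of them name the wrong address. An early raid may hit an innocent household, and a late one may come after the attack. The commander must decide how much confidence is enough.

Atkinson, Kress and Lange (2016), henceforth AKL, answer this question exactly. For two cells, they show that the searcher should act once the larger location probability reaches a threshold, and they determine that threshold (their Corollary 1 and Proposition EC.4). AKL label no result a theorem. We take this solution, which has their longest proof, as their main result.

Their proof uses six lemmas beyond its structural results. It treats the always-engage case by a separate contradiction argument and computes the cost of an arbitrary threshold policy. It then identifies the optimal threshold through three auxiliary cutoffs and a perturbation argument. We replace these steps with one inequality and the cost of one policy. We use none of AKL's lemmas.

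Section 2 states the model and reviews related work, and Section 3 collects the facts we need about costs. Section 4 presents the two-cell result. Sections 5 and 6 give short treatments of AKL's infinite-cell rule and their bounds for finitely many cells. The proofs follow in the Appendix.

## 2 The Problem

A stationary target occupies one of $n$ cells. Tips arrive as a Poisson process of rate $\lambda$. Given the target's location, each tip independently names the correct cell with probability $q\in(1/n,1)$ and otherwise names a uniformly chosen wrong cell. The target attacks at an independent exponential time of rate $\mu$.

At the start, and after each tip, the searcher either waits or engages a cell. An engagement or an attack ends the search. A correct engagement costs $0$, a wrong one costs $1$, and an attack costs $\alpha>0$. The searcher minimizes expected cost and engages when indifferent. We write

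$$\rho=\mu/\lambda>0,\qquad \beta=\frac1{1+\rho},$$

so that $\beta$ is the probability that the next tip precedes the attack.

For $n=2$ this is a sequential test with a random deadline, as in Frazier and Yu (2007). Two of our tools are classical. Concavity of the cost of continuing goes back to Wald and Wolfowitz (1948) and Arrow et al. (1949); see also Lehmann (1959, Section 3.12). The exponential martingales we use to evaluate exit times are due to Wald (1944).

The closest method is the ladder-time approach of Christensen and Irle (2019); see also Lin and Yao (2019). It locates a stopping threshold by comparing stopping now with stopping when the process first exceeds its current level. Christensen and Irle's Theorem 4.4 assumes a monotonicity condition on this comparison, which they verify, for example, for random walks with increasing log-concave rewards. The comparison policy below is of this ladder type and already appears in AKL. Our contribution is to show that concavity justifies the comparison directly, so that no condition has to be checked against the explicit formula.

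Two other papers treat neighboring problems. Zhang (2022) analyzes two-state learning models through difference equations for the frontier of continuation values. Pabbaraju et al. (2025) give an elementary optimality proof for the symmetric Bernoulli test with a linear sampling cost and a uniform prior. We know of no proof of the two-cell result other than AKL's.

## 3 Mathematical Preliminaries

Let $p$ be the vector of location probabilities, and let $P_t$ be its posterior value after $t$ further tips. We imagine the tips continuing forever. Whatever their content, the first $t$ of them precede the attack with probability $\beta^t$.

A *policy* assigns an action to every finite sequence of tips. Engaging a most likely cell now costs $g(p)=1-\max_i p_i$. Let $W(p)$ be the infimum of the expected cost over policies that begin by waiting, and let $C(p)$ be the infimum over all policies. Conditioning on whether a tip or the attack comes first gives

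$$C(p)=\min\{g(p),W(p)\},\qquad W(p)=(1-\beta)\alpha+\beta\,\mathbf E[C(P_1)].\tag{1}$$

This is AKL's equation (11). Iterating it $t$ times shows that the rule "engage as soon as $g\le W$" has cost within $\max(1,\alpha)\beta^t$ of $C$. Since $t$ is arbitrary, that rule is optimal. The searcher should therefore wait exactly when the *advantage of waiting*,

$$D(p)=g(p)-W(p),$$

is positive. Note that $g-C=\max(D,0)$.

A fixed policy has expected cost $\sum_i p_ic_i$, where $c_i\in[0,\max(1,\alpha)]$ is its expected cost when the target is in cell $i$. Thus $W$ is an infimum of linear functions with uniformly bounded coefficients, and so it is **concave and continuous**. It is also unchanged by relabeling the cells, and $W\ge(1-\beta)\alpha>0$ by (1).

## 4 The Case of Two Cells

From here until the end of this section, and in Appendices A and B, we identify a state with the probability of cell 1. We label the cells so that the current state satisfies $p\ge1/2$. Let $\gamma=q/(1-q)>1$, and let $\Delta_t$ be the number of tips for cell 1 minus the number for cell 2 among the next $t$ tips. Bayes' rule gives

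$$\frac{P_t}{1-P_t}=\gamma^{\Delta_t}\frac p{1-p}.\tag{2}$$

For $p\in[1/2,1)$, let $B=B(p)$ be a positive integer such that

$$x(p)\le B\le x(p)+1,\qquad\text{where } x(p)=2\log_\gamma\frac p{1-p}.\tag{3}$$

This determines $B$ unless $x(p)$ is a positive integer, in which case either choice is allowed.

The *comparison policy* $\pi_p$ waits until the time $\sigma$ at which $\Delta_t$ first hits $1$ or $-B$. It then engages cell 1 or cell 2, respectively. In words, the searcher waits until he has regained at least his present confidence, in either cell. Appendix A.2 shows that this policy costs

$$h(p)=p\,a_B+(1-p)\,b_B,\tag{4}$$

where

$$a_B=\alpha-\alpha u_B-(\alpha-1)\ell_B,\qquad b_B=\alpha-(\alpha-1)\frac{u_B}{\gamma}-\alpha\gamma^B\ell_B,$$

$$u_B=\frac{f_1^B-f_2^B}{f_1^{B+1}-f_2^{B+1}},\qquad \ell_B=\frac{\gamma^{-B}(f_1-f_2)}{f_1^{B+1}-f_2^{B+1}},\qquad f_{1,2}=\frac{1\pm\sqrt{1-4q(1-q)\beta^2}}{2q\beta}.$$

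Equation (4) is AKL's (EC.27) with its terms regrouped. Our $u_B$ and $\ell_B$ are their $G_U(\beta,q,1,B)$ and $G_L(\beta,q,1,B)$.

**Proposition 1 (main result).** *Let $n=2$, $1/2<q<1$ and $\alpha,\rho>0$.*

*(a) There is a $\tau\in[1/2,1)$ such that, in a state $p\ge1/2$, the searcher should engage if and only if $p\ge\tau$.*

*(b) We have $\tau=1/2$ if and only if*

$$\frac12\ \ge\ \frac{\rho}{1+\rho}(1-\alpha)+\frac1{1+\rho}\,q.\tag{5}$$

*(c) If (5) fails, then $\tau$ is the only solution of $1-p=h(p)$ in $[1/2,1)$.*

AKL describe $\tau$ as the supremum of the solutions, so (c) contains their statement and adds uniqueness. Their range includes $p=1$, where $B$ is infinite and $h$ must be read as a limit. That point is never a solution, because $h\ge W\ge(1-\beta)\alpha$.

The proof is in Appendix A. It rests on the inequality

$$(1-\beta)D(p)\ \le\ 1-p-h(p)\ \le\ D(p)\qquad\text{whenever } D(p)\ge0.\tag{6}$$

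The reason is simple. If waiting is optimal now, it remains optimal until $\sigma$, so the only mistake $\pi_p$ can make is to stop at $\sigma$. That mistake costs at most $D(p)$, and it is discounted by at least one period. Hence $\pi_p$ beats engaging whenever any policy does.

The same comparison computes $\tau$ without solving a nonlinear equation. We prove the next result in Appendix B.

**Corollary 1.** *Under the assumptions of Proposition 1, suppose (5) fails. There is a least positive integer $k$ with $1-b_k\le\gamma^{k/2}a_k$, and for this $k$,*

$$\tau=\frac{1-b_k}{1-b_k+a_k}.$$

**Example.** Take $q=3/4$, $\alpha=1/2$ and $\rho=1/10$.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $(1-b_k)/a_k$ | 2.67 | 5.04 | 6.49 | 6.77 |
| $\gamma^{k/2}$ | 1.73 | 3.00 | 5.20 | 9.00 |

The procedure stops at $k=4$ and gives $\tau\approx0.871$.

**Remark.** AKL define $B$ in words as the smallest lead for cell 2 that carries its probability past $p$. Their (EC.62) uses $\lceil x\rceil$, and the limit of their (EC.43) is $\lfloor x\rfloor+1$. Definition (3) covers both. In our copy of their January 2016 manuscript, display (EC.28) instead evaluates to $\lfloor x\rfloor$. We treat this as a misprint: in the example it would give $0.866$ rather than the optimal threshold.

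## 5 The Case of an Infinite Number of Cells

In AKL's model with infinitely many equally likely cells, each tip is correct with probability $q\in(0,1)$, and every wrong tip names a new cell. A cell that no tip has named has probability zero, and a cell named twice contains the target. Put $\phi=q/(\rho+q)$.

**Proposition 2 (AKL's Proposition 2).** *In this model, with $\alpha,\rho>0$, the cheapest of the following three policies is optimal.*

1. *Engage at once, at cost $K_0=1$.*
2. *Engage the first cell named, at cost $K_1=(1-\beta)\alpha+\beta(1-q)$.*
3. *Engage the first cell named twice, at cost $K_\infty=\alpha(1-\phi^2)$.*

*The first is strictly cheapest if and only if $\alpha>1+q/\rho$. The third is strictly cheapest if and only if*

$$\alpha<1+\frac q\rho\cdot\frac{q-\rho^2-\rho q-q^2}{\rho+2q-q^2}.\tag{7}$$

*In all other cases the second is optimal.*

As unconfirmed tips accumulate, guessing becomes worse and waiting for a repeat becomes better. A searcher who intends to guess after hearing tips should therefore do so after the first one. Appendix C makes this precise.

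## 6 Bounds for a Finite Number of Cells

For bounded functions $F$ of the state, define

$$(TF)(p)=\min\{g(p),\ (1-\beta)\alpha+\beta\,\mathbf E[F(P_1)]\}.$$

AKL's look-ahead bounds are $L_k=T^k0$ and $U_k=T^kg$. Their Propositions EC.5–EC.7 follow from the standard contraction argument of Blackwell (1965), which we give in Appendix D. It also removes their factor $1+\alpha$ from the error bound.

**Proposition 3.** *For the model of Section 2 with finite $n$, and for every $k\ge0$,*

$$L_k\le L_{k+1}\le C\le U_{k+1}\le U_k,\qquad U_k-L_k\le\beta^k.$$

## 7 Summary and Conclusions

With two cells, the searcher should wait exactly when one explicit waiting policy beats engaging. The always-engage condition is this test at $p=1/2$. When that condition fails, the threshold is the single point where the test ends in a tie. The gambler's ruin calculation serves only to put a number on that one policy.

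The argument relies on ordering states by a single level of confidence. AKL's Examples 2 and 3 show that the natural orderings fail with more than two cells, and we give no exact solution for $2<n<\infty$.

# Appendix

## A Proposition 1: The Two-Cell Threshold

### A.1 A Threshold Exists

By Section 3, $D(y)=D(1-y)$. On $[1/2,1]$, the function $D(y)=1-y-W(y)$ is convex and continuous, with $D(1)<0$. Consequently, if $p\in[1/2,1)$ and $D(p)\ge0$, then

$$D(y)>D(p)\ \text{ for } \tfrac12\le y<p,\qquad D(y)<D(p)\ \text{ for } p<y\le1.\tag{A.1}$$

The second inequality follows from convexity on $[p,1]$ and $D(1)<D(p)$. If the first failed, convexity on $[y,1]$ would give $D(p)<D(p)$.

If $D(1/2)\le0$, then (A.1) forces $D<0$ on $(1/2,1]$, and we set $\tau=1/2$. If $D(1/2)>0$, then $D$ has a zero $\tau\in(1/2,1)$. By (A.1), $D$ is positive on $[1/2,\tau)$ and negative on $(\tau,1]$. This proves (a).

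### A.2 The Comparison Policy Costs $h(p)$

The time $\sigma$ is almost surely finite, since it is the exit time of a simple random walk from a finite interval. Condition on the target being in cell 1, and put

$$u=\mathbf E[\beta^\sigma;\ \Delta_\sigma=1],\qquad \ell=\mathbf E[\beta^\sigma;\ \Delta_\sigma=-B].$$

These are the probabilities of engaging cells 1 and 2, respectively, before the attack.

The numbers $f_1,f_2$ are the distinct positive roots of $\beta\,(qz+(1-q)/z)=1$, and $f_1f_2=1/\gamma$. Thus $\beta^tf_i^{\Delta_t}$ is a martingale, bounded up to time $\sigma$. Optional stopping gives

$$uf_i+\ell f_i^{-B}=1,\qquad i=1,2,$$

whose solution is $u=u_B$, $\ell=\ell_B$. The conditional cost is therefore $\alpha(1-u_B-\ell_B)+\ell_B=a_B$.

If the target is in cell 2 instead, the probability of each tip sequence with differential $\Delta$ is multiplied by $\gamma^{-\Delta}$. The two engagement probabilities become $u_B/\gamma$ and $\gamma^B\ell_B$, and the conditional cost is $\alpha(1-u_B/\gamma-\gamma^B\ell_B)+u_B/\gamma=b_B$. Averaging over the two cells gives (4).

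### A.3 One Comparison Suffices

**Lemma A.1.** *For every $p\in[1/2,1)$, the numbers $1-p-h(p)$ and $D(p)$ are both positive, both zero, or both negative.*

*Proof.* The policy $\pi_p$ begins by waiting, so $h(p)\ge W(p)$. Equivalently, $1-p-h(p)\le D(p)$. This settles the case $D(p)<0$.

Suppose $D(p)\ge0$. By (2), the base-$\gamma$ log-odds of $P_t$ equal $x(p)/2+\Delta_t$. By (3), we then have $P_t\in[1-p,p]$ for $t<\sigma$. At time $\sigma$, the cell that $\pi_p$ engages has probability at least $p$. Hence (A.1) and symmetry give

$$D(P_t)\ge0\ \text{ for } t<\sigma,\qquad D(P_\sigma)\le D(p).$$

So $C=W$ in every state visited before $\sigma$. By (1), the bounded process $\alpha(1-\beta^t)+\beta^tC(P_t)$, stopped at $\sigma$, is a martingale starting from $W(p)$. This gives the first identity below, and the definition of $\pi_p$ gives the second:

$$W(p)=\mathbf E\big[\alpha(1-\beta^\sigma)+\beta^\sigma C(P_\sigma)\big],\qquad h(p)=\mathbf E\big[\alpha(1-\beta^\sigma)+\beta^\sigma g(P_\sigma)\big].$$

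Subtracting, and using $g-C=\max(D,0)$ and $\sigma\ge1$, we obtain

$$h(p)-W(p)=\mathbf E\big[\beta^\sigma\max(D(P_\sigma),0)\big]\le\beta D(p).$$

Thus $(1-\beta)D(p)\le1-p-h(p)\le D(p)$. This is (6), and the lemma follows. ∎

### A.4 The Value of the Threshold

At $p=1/2$ we have $B=1$, so $\pi_p$ engages the first cell named and $h(1/2)=(1-\beta)\alpha+\beta(1-q)$. By Appendix A.1 and Lemma A.1,

$$\tau=\tfrac12\iff D(\tfrac12)\le0\iff\tfrac12\le(1-\beta)\alpha+\beta(1-q).$$

The last inequality is (5), which proves (b). If it fails, $\tau$ is the only zero of $D$ in $[1/2,1)$. By Lemma A.1, it is also the only zero of $1-p-h(p)$ there. This proves (c). ∎

## B Corollary 1: Computing the Threshold

For $k\ge1$, let $y_k$ be the state with odds $\gamma^{k/2}$. Then $x(y_k)=k$, so we may take $B(y_k)=k$, and (4) gives

$$1-y_k-h(y_k)=(1-y_k)\big(1-b_k-\gamma^{k/2}a_k\big).$$

By Lemma A.1, this is nonpositive exactly when $y_k\ge\tau$, that is, when $k\ge x(\tau)$. The least such $k$ is $\lceil x(\tau)\rceil$, which is a permitted value of $B(\tau)$. For this $k$, the equation $1-\tau=h(\tau)$ reads $(1-\tau)(1-b_k)=\tau a_k$. Since $a_k>0$, solving for $\tau$ gives the formula. ∎

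## C Proposition 2: Infinitely Many Cells

After a repeated tip, the searcher engages at no cost. Before one, histories of equal length differ only in their labels. It therefore suffices to consider, for each $m\in\{0,1,\dots,\infty\}$, the policy that engages at the first repeat or after $m$ tips, whichever comes first. It picks a named cell if there is one. Call its cost $K_m$.

The formulas for $K_0$ and $K_1$ are immediate. Correct tips form a Poisson process of rate $q\lambda$, so the next correct tip precedes the attack with probability $\phi$. Hence $K_\infty=\alpha(1-\phi^2)$.

Given $m\ge1$ tips without a repeat, one of them is correct with probability $s_m=mq/(1-q+mq)$. The costs of engaging now and of waiting for a repeat are, respectively,

$$e_m=1-\frac q{1-q+mq},\qquad w_m=\alpha\big(1-s_m\phi-(1-s_m)\phi^2\big).$$

Here $e_m$ increases with $m$, while $w_m$ decreases because $s_m$ increases and $\phi>\phi^2$.

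Let $r_m$ be the probability of receiving $m$ tips with neither a repeat nor an attack, so that $r_m\le r_1$. Policies $m$ and $\infty$ differ only on that event. Therefore

$$K_\infty-K_m=r_m(w_m-e_m)\le r_1\max(w_1-e_1,0)=\max(K_\infty-K_1,0).$$

Thus $K_m\ge\min(K_1,K_\infty)$, and one of the three listed policies is optimal.

It remains to compare them. We have $K_1>1$ exactly when $\alpha>1+q/\rho=1/(1-\phi)$, and in that case $K_\infty=\alpha(1-\phi)(1+\phi)>1$ as well. Next, $K_\infty<K_1$ exactly when $w_1<e_1$, that is, when

$$\alpha(1-\phi)\big(1+(1-q)\phi\big)<1-q.$$

This inequality rearranges to (7). It also forces $\alpha(1-\phi)<1$, and hence $K_1<1$. If neither condition holds, then $K_1\le\min(K_0,K_\infty)$. ∎

## D Proposition 3: Look-Ahead Bounds

The operator $T$ preserves order, and it satisfies $\|TF-TF'\|_\infty\le\beta\|F-F'\|_\infty$. By (1), $TC=C$. Moreover,

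$$0\le T0\le C\le Tg\le g\le1.$$

Applying $T^k$ to the first four inequalities gives $L_k\le L_{k+1}\le C\le U_{k+1}\le U_k$. The contraction bound gives $\|U_k-L_k\|_\infty\le\beta^k\|g\|_\infty\le\beta^k$. ∎
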